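\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title{Sharp Thresholds for the Validity of Lyapunov-Type Exponential Stability Criteria over Smooth and Analytic Systems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over arbitrary trajectories, exponential decay of a Lyapunov function passes to the state only if its two comparison functions have a bounded ratio and vary at most like powers. We determine how far this requirement relaxes when the trajectories solve a smooth system. The systems are time-varying maps on Banach spaces with bounds uniform in time, and stability is local and uniform. For analytic systems, uniform attraction at the rate $\exp(-an^\gamma)$ forces exponential stability if and only if $\gamma>1/4$. The counterexample at $\gamma=1/4$ is a cubic polynomial system on an infinite-dimensional Hilbert space, and scalar counterexamples exist for every $\gamma<3-2\sqrt2$. For the comparison pairs $\exp(-|\ln r|^{q_1})$, $\exp(-|\ln r|^{q_2})$ we find the exact curve separating valid from invalid criteria. For $C^p$ systems with $p>1$, uniform attraction at the rate $\exp(-an\,e^{-c\sqrt{\ln n}})$ forces exponential stability if and only if $c<\sqrt{8\ln p}$, and this is sharp already in dimension one. Both thresholds persist for differential equations, in Hilbert space and in the plane respectively, except that the critical value of $c$ is left undecided there.
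\end{abstract}

\noindent\textbf{Key words.} comparison functions, exponential stability, Lyapunov methods, time-varying systems, gap theorems

\smallskip
\noindent\textbf{MSC codes.} 93D23, 93D30, 39A30, 34D20, 37C75

\section{Introduction}\label{sec:intro}

A Lyapunov function that decays exponentially and lies between comparison functions $\alpha_1,\alpha_2$ yields the estimate
\begin{equation}\label{eq:basic}
\alpha_1(\norm{x_{j+n}})\le e^{-\beta n}\alpha_2(\norm{x_j}),
\end{equation}
whereas exponential stability requires
\[
\norm{x_{j+n}}\le C\rho^n\norm{x_j}.
\]
Guo, Tie, and Quan \cite{gtq} call the passage from the decay of the function to that of the state \emph{migration}. Building on the sufficient conditions of Hahn \cite{hahn} and of Panteley and Lor\'ia \cite{pl}, they characterize the pairs for which migration holds along arbitrary curves. In particular, $\alpha_2/\alpha_1$ must be bounded, and $\ln\alpha_1(e^s)$ must be Lipschitz at large scales. They point out that the necessity argument does not apply to a given system, and they list nonautonomous systems and non-exponential rates as future work.

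In applications one usually knows that the system is smooth, even when little else is known. We ask how much this knowledge is worth. If $\alpha_1$ vanishes faster than every power, then \eqref{eq:basic} gives only subexponential attraction. The problem is therefore to find the fastest rate at which a smooth system can attract a neighborhood of an equilibrium \emph{without} being exponentially stable.

The two extremes of regularity are understood. For linear systems every uniform rate improves to an exponential one; see \cite{datko} for an integral form of this principle. For $C^1$ systems even an exponential rate is not enough. Rodrigues and Sol\`a-Morales \cite{rs}, answering a question of Gallay, Texier, and Zumbrun \cite{gtz}, constructed a $C^1$ map of Hilbert space with $\norm{x_n}\le\rho^n\norm{x_0}^{1/8}$ whose linearization has spectral radius greater than one. For an autonomous map with H\"older derivative, stability forces the spectral radius to be at most one \cite[Theorem~VII.2.3]{dk}, \cite[Theorem~5.1.5]{henry}, but it still allows nearly exponential growth of the linearization \cite[Proposition~2.1]{gtz}. Recent work on rates \cite{jp,ni} characterizes a prescribed rate by the existence of a Lyapunov function. We know of no earlier result locating the rates that force exponential stability between the linear and the $C^1$ class.

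Our starting point is that attraction of the nonlinear system restricts the transient growth of its linearization, and that this restriction improves under iteration. Suppose that an analytic system attracts at the rate $\exp(-n^\gamma)$ and that its linearization grows like $\exp(n^\varrho)$. Following a complex strip of initial states, we show that either the system is exponentially stable or
\[
\gamma\le\varrho(1-\varrho).
\]
Hence $\gamma\le1/4$ in the second case. A recursive construction attains this bound.

The main contributions are the following. All of them concern local stability, with estimates uniform in the initial time. (i) Over analytic systems on Banach spaces, attraction at the rate $\exp(-an^\gamma)$ forces exponential stability exactly when $\gamma>1/4$ (Theorem~\ref{thm:analytic}). The sharp example is infinite-dimensional, and scalar examples reach every exponent below $3-2\sqrt2$ (Proposition~\ref{prop:scalar}). (ii) Over the same class we find the boundary of validity of the criterion for the pairs $\alpha_i(r)=\exp(-|\ln r|^{q_i})$ (Theorem~\ref{thm:pairs}). The conditions of \cite{gtq} force $q_1=q_2\le1$ on this family, whereas for analytic systems every $q_1<4$ suffices, whatever the upper bound. (iii) Over $C^p$ systems, attraction at the rate $\exp(-an\,e^{-c\sqrt{\ln n}})$ forces exponential stability exactly when $c<\sqrt{8\ln p}$, and the sharp example is scalar (Theorem~\ref{thm:smooth}). (iv) Both thresholds hold for time-varying differential equations, with sharp examples in Hilbert space and, for every $c$ above the critical value, in the plane (Theorem~\ref{thm:continuous}).

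Several tools are borrowed. Trading high derivatives or complex neighborhoods against growth rates is the idea of Yomdin's work on volume growth \cite{yomdin87,yomdin91}, and our composition estimate is of Moser's type \cite{moser}. The use of increasingly rare and increasingly deep contractions comes from Kakutani's weighted shift and its nonlinear version in \cite{rs}. A gap theorem of a different kind, for derivatives of interval diffeomorphisms, is due to Polterovich and Sodin \cite{ps}.

Section~\ref{sec:prelim} formulates criteria over system classes and reduces them to rates of attraction. Sections~\ref{sec:analytic} and~\ref{sec:smooth} treat analytic and finitely smooth systems in discrete time. Section~\ref{sec:continuous} treats continuous time, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
The state space $X$ is a real Banach space, and $B_r$ is its closed ball of radius $r$. The complexification of $X$ carries the norm $\norm{x+iy}=\sup_t\norm{x\cos t-y\sin t}$, which preserves operator norms. Comparison functions are of class $\mathcal K$, and a formula for one prescribes it only near $0$. The letter $C$ denotes constants that may change from line to line.

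\section{Criteria over system classes: formulation and analysis}\label{sec:prelim}

\subsection{System classes and stability criteria}

A \emph{system} is a recursion $x_{k+1}=f_k(x_k)$, $k\in\N$, with $f_k:B_{r_*}\to X$ and $f_k(0)=0$. Its solutions are $\phi_{j,n}=f_{j+n-1}\circ\dots\circ f_j$.

\begin{definition}[System classes]\label{def:classes}
Let $p=\nu+\theta$, with $\nu\ge1$ an integer and $\theta\in(0,1]$. A system is of \emph{class $\Cl^p$} if the derivatives of $f_k$ up to order $\nu$ are bounded and $D^\nu f_k$ is $\theta$-H\"older, uniformly in $k$. It is of \emph{class $\Cl^\omega$}, or \emph{analytic}, if the $f_k$ extend to uniformly bounded holomorphic maps on a fixed ball about $0$ in the complexification of $X$.
\end{definition}

For integer $p$, the class $\Cl^p$ includes the systems with uniformly bounded derivatives up to order $p$. After shrinking $r_*$, an analytic system belongs to every $\Cl^p$. In each class there is $M\ge2$ with $\norm{f_k(x)}\le M\norm{x}$.

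A system is \emph{exponentially stable} if $\norm{\phi_{j,n}(x)}\le C\rho^n\norm{x}$ for all $j,n$ and $x\in B_\delta$, with some $\delta>0$ and $\rho\in(0,1)$.

\begin{definition}[Admissibility over a class]
A \emph{certificate} with pair $(\alpha_1,\alpha_2)$ is a function $V$ on $\N\times B_r$, for some $r>0$, such that for some $\beta>0$
\[
\alpha_1(\norm{x})\le V(k,x)\le\alpha_2(\norm{x}),\qquad V(k+1,f_k(x))\le e^{-\beta}V(k,x),
\]
the latter whenever $x,f_k(x)\in B_r$. The pair is \emph{admissible} over a class if every system of that class, on any Banach space, that has such a certificate is exponentially stable.
\end{definition}

\begin{definition}[Attraction]
Let $w(n)\to\infty$. A system is \emph{$w$-attractive} if there are $\delta,a,C>0$ such that the solutions from $B_\delta$ exist for all time and
\[
\norm{\phi_{j,n}(x)}\le Ce^{-aw(n)},\qquad j,n\in\N,\ x\in B_\delta.
\]
It is \emph{strongly $w$-attractive} if one $\delta$ serves for every $a>0$, with $C$ depending on $a$.
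\end{definition}

\begin{remark}[Autonomous systems]\label{rem:lift}
On $c_0(\N;X)$ define $F(z)=(0,f_0(z_0),f_1(z_1),\dots)$. This autonomous system belongs to the same class as $(f_k)$, and $\norm{F^n(z)}=\sup_j\norm{\phi_{j,n}(z_j)}$. Every discrete-time counterexample below therefore has an autonomous version on a Banach space.
\end{remark}

\subsection{Reduction to rates of attraction}

Write $A_k=Df_k(0)$, $R_k=f_k-A_k$, and $\Phi_{j,n}=A_{j+n-1}\cdots A_j$. In class $\Cl^p$,
\begin{equation}\label{eq:remainder}
\norm{DR_k(x)}\le C\norm{x}^\kappa,\qquad\kappa\coloneqq\min\{1,p-1\}.
\end{equation}
The \emph{logarithmic gain} of the linearization is
\[
\mu(n)\coloneqq\sup_j\ln\norm{\Phi_{j,n}}\le n\ln M.
\]
The following fact is standard.

\begin{lemma}[Linearization]\label{lem:lin}
A system of class $\Cl^p$ or $\Cl^\omega$ is exponentially stable if and only if $\mu(n)<0$ for some $n$.
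\end{lemma}

\begin{proof}
Differentiating the stability estimate at $0$ gives $\mu(n)\le\ln C+n\ln\rho$. Conversely, for fixed $n$ we have $\phi_{j,n}(x)=\Phi_{j,n}x+O(\norm{x}^{1+\kappa})$ uniformly in $j$. If $\mu(n)<0$, all the maps $\phi_{j,n}$ reduce the norm by a fixed factor on a small ball. Iterate, and bound the intermediate steps by $M^n$.
\end{proof}

The second part of the next lemma uses Yoshizawa's construction \cite{yoshizawa}.

\begin{lemma}[Certificates and rates]\label{lem:cert}
{\rm(i)} If a system has a certificate with pair $(\alpha_1,\alpha_2)$, then the solutions from a small ball exist for all time and satisfy \eqref{eq:basic}.

{\rm(ii)} Suppose that $\norm{\phi_{j,n}}\le\varepsilon_n$ on $B_\delta$ for all $j,n$. Suppose also that, for every $K$, $\alpha_1(\varepsilon_n)=O(e^{-Kn})$ and $\alpha_1(r)=O(r^K)$ as $r\to0$. Then
\[
V(j,x)\coloneqq\sup_{n\ge0}e^n\alpha_1(\norm{\phi_{j,n}(x)})
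\]
is a continuous certificate with pair $(\alpha_1,r^K)$ for every $K>0$, and
\begin{equation}\label{eq:Vupper}
V(j,x)\le C\alpha_1\Bigl(\sup_n\norm{\phi_{j,n}(x)}\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Choose $\delta\le r/M$ with $\alpha_2(\delta)\le\alpha_1(r/M)$. By induction, the solutions from $B_\delta$ stay in $B_{r/M}$ and obey \eqref{eq:basic}.

(ii) The terms of the supremum tend to $0$ uniformly, so $V$ is continuous. The lower bound and the decay with $\beta=1$ follow from the definition. Inequality \eqref{eq:Vupper} holds because $e^n\alpha_1(\varepsilon_n)^{1/2}$ is bounded. Finally, let $\norm{x}=e^{-\ell}$. For $n\le\ell/(2\ln M)$, the $n$th term is at most $e^{\ell/(2\ln M)}\alpha_1(e^{-\ell/2})$. For larger $n$ it is at most $e^n\alpha_1(\varepsilon_n)$. Both bounds are $o(e^{-K\ell})$ for every $K$.
\end{proof}

\paragraph{Words}
The counterexamples are built from \emph{words}, that is, finite sequences of maps (\emph{letters}) applied from left to right. A word also denotes the composite map. The \emph{states along} a word are its input and the outputs of its successive letters. An infinite word is a system.

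\section{The discrete-time criterion for analytic systems}\label{sec:analytic}

\subsection{The critical exponent: necessary and sufficient condition}

\begin{theorem}[Analytic gap]\label{thm:analytic}
Let $\gamma>0$. Every $n^\gamma$-attractive analytic system on a Banach space is exponentially stable if and only if $\gamma>1/4$. On separable infinite-dimensional Hilbert space there is an analytic system, consisting of polynomial maps of degree at most three, that is strongly $n^{1/4}$-attractive and not exponentially stable.
\end{theorem}

Sufficiency follows from Proposition~\ref{prop:order}, and necessity from Proposition~\ref{prop:example} with $q=2$.

\paragraph{Sufficiency}
We follow a closed curve of initial states into a complex strip. The strip has to be halved only when the linear part has had time to use up the smallness of the real solutions.

\begin{lemma}[Strip estimate]\label{lem:strip}
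Let an analytic system satisfy $\mu(n)\le Kn^\vartheta$ for all $n$, with $K,\vartheta>0$. There is $w_*\ge8K$, depending only on the system, $K$, and $\vartheta$, with the following property. Suppose that $\norm{\phi_{j,n}}\le e^{-w(n)}$ on $B_\delta$ for all $j,n$, where $w\ge w_*$. If the integers $0=n_0<\dots<n_k$ satisfy
\begin{equation}\label{eq:blocks}
n_{i+1}-n_i\le\bigl(w(n_i)/(8K)\bigr)^{1/\vartheta},
\end{equation}
then
\[
\mu(n_k)\le\ln(1/\delta)+k\ln2-\tfrac12w(n_k).
\]
\end{lemma}

\begin{proof}
Fix $j$ and a unit vector $v\in X$, and put $\sigma_n(z)=\phi_{j,n}(\delta v\sin z)$. We show by induction that $\sigma_{n_i}$ is holomorphic and bounded by $e^{-w(n_i)/2}$ on the strip $|\operatorname{Im}z|<2^{-i}$. For $i=0$ this follows from $\delta\le e^{-w(0)}$ and $|\sin z|\le2$, provided $w_*\ge2$.

Assume the claim for $i$, and write $\ell=w(n_i)$ and $\tau=n_{i+1}-n_i$. By \eqref{eq:blocks}, every transition operator over at most $\tau$ steps has norm at most $e^{\ell/8}$. By the Schwarz lemma, $\norm{R_k(\zeta)}\le C_1\norm{\zeta}^2$ on a fixed complex ball. Consider a complex solution that starts with norm at most $e^{-\ell/2}$. As long as its norm stays below $2e^{-3\ell/8}$, and for at most $\tau$ steps, variation of constants bounds its next value by
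\[
e^{-3\ell/8}+\tau e^{\ell/8}\cdot4C_1e^{-3\ell/4}=e^{-3\ell/8}\bigl(1+4C_1\tau e^{-\ell/4}\bigr).
\]
Since $\tau$ is bounded by a power of $\ell$, this is less than $2e^{-3\ell/8}$ when $w_*$ is large. For large $w_*$ the solution thus remains in the complex ball, and $\sigma_{n_{i+1}}$ is holomorphic and bounded by $1$ on $|\operatorname{Im}z|<2^{-i}$. On the real axis it is bounded by $e^{-w(n_{i+1})}$. The three-lines theorem, applied to each half of the strip, gives the claim for $i+1$.

Cauchy's estimate now yields $\delta\norm{\Phi_{j,n_k}v}=\norm{\sigma_{n_k}'(0)}\le2^ke^{-w(n_k)/2}$.
\end{proof}

If the system is not exponentially stable, then $\mu\ge0$ by Lemma~\ref{lem:lin}, and we define its \emph{order}
\[
\varrho\coloneqq\inf\{\vartheta>0:\mu(n)=O(n^\vartheta)\}\in[0,1].
\]

\begin{proposition}[Rate versus order]\label{prop:order}
An $n^\gamma$-attractive analytic system that is not exponentially stable satisfies $\gamma\le\varrho(1-\varrho)$.
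\end{proposition}

\begin{proof}
Fix $\vartheta>\varrho$ and $K$ with $\mu(n)\le Kn^\vartheta$, and let $w(n)=w_*+\frac a2n^\gamma$. For large $n$, attraction gives $\norm{\phi_{j,n}}\le e^{-w(n)}$ on $B_\delta$. Since $\norm{\phi_{j,n}(x)}\le M^n\norm x$, shrinking $\delta$ makes this true for all $n$.

Let $0<t<\min\{1,\gamma/\vartheta\}$. Divide $[0,n]$ into blocks that are as long as \eqref{eq:blocks} permits. All but the last have length at least $\max\{1,\varepsilon n_i^t\}$, for some fixed $\varepsilon>0$. Counting them in each dyadic interval shows that there are $O(n^{1-t})$ blocks. By Lemma~\ref{lem:strip},
\[
0\le\mu(n)\le Cn^{1-t}-\tfrac a4n^\gamma,\qquad n\ge1.
\]
Hence $1-t\ge\max\{\gamma,\varrho\}$. If $\gamma\ge\varrho$, we could let $\vartheta\downarrow\varrho$ and $t\uparrow1$, contradicting $\gamma>0$. So $\gamma<\varrho$, and letting $\vartheta\downarrow\varrho$ and $t\uparrow\gamma/\varrho$ gives $\varrho\le1-\gamma/\varrho$.
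\end{proof}

\paragraph{Necessity}
We construct words $L_m$ that send the unit ball into a very small ball and have derivative one in a fixed direction. They must do so without greatly enlarging, even temporarily, a state that is already small. Each level uses one auxiliary coordinate to detect large states.

Let $H$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $P_m$ be the projection that deletes the coordinates $1,\dots,m$. Take integers $\ell_0=1$ and $\ell_m\ge10\ell_{m-1}$, and put $r_m=2^{-\ell_m}$. The word $L_0$ consists of $22$ copies of $x\mapsto(1-\norm x^2)x$.

For $m\ge1$, abbreviate $\ell=\ell_m$ and $r=r_m$, and write $v=P_mx$ and $y=\langle x,e_m\rangle$. Every letter of level $m$ deletes the coordinates $1,\dots,m-1$ and acts on $(v,y)$. These letters are grouped in \emph{rounds}, in the following order:
\begin{itemize}
\item one \emph{loading round}: $(v,y)\mapsto(v,\norm v^2)$, followed by $\ell$ copies of $(v,y)\mapsto(v,2y)$;
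\item $\lceil\log_2\ell\rceil$ \emph{squaring rounds}: $(v,y)\mapsto(v,y^2)$, followed by $\ell$ copies of $(v,y)\mapsto(v,2y)$;
\item $22$ \emph{folding rounds}: $(v,y)\mapsto((4r^2-\norm v^2)v,0)$, followed by $2\ell-2$ copies of $(v,y)\mapsto(2v,0)$.
\end{itemize}
Let $F_1,\dots,F_{N_m}$ be the resulting list of letters, and define
\[
L_m\coloneqq L_{m-1}F_1L_{m-1}F_2\cdots F_{N_m}L_{m-1}.
\]
Each $F_i$ satisfies $\norm{F_i(x)}\le2\norm x$ on $B_1$. The length $T_m$ of $L_m$ obeys
\begin{equation}\label{eq:length}
T_m+1=(N_m+1)(T_{m-1}+1),\qquad N_m+1\le C\ell_m\ln\ell_m.
\end{equation}

\begin{lemma}[Properties of $L_m$]\label{lem:limiter}
For every $m\ge0$ the following hold.
\begin{enumerate}
\item[\rm(a)] If $\norm x\le1$, then $L_m(x)=\lambda P_mx$ for some $\lambda=\lambda(x)\in[0,1]$, and $\norm{L_m(x)}\le r_m/2$.
\item[\rm(b)] If $\norm x\le r_m$, all states along $L_m$ have norm at most $2^m\norm x$.
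\item[\rm(c)] If $\norm x\le r_m^5$, all states along any final segment of $L_m$ with input $x$ have norm at most $r_m^{-3}\norm x$.
\item[\rm(d)] $DL_m(0)=P_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use an elementary fact:
\begin{equation}\label{eq:fold}
u_0\in[0,1]\ \text{ and }\ 0\le u_{i+1}\le u_i(1-u_i^2)\quad\Longrightarrow\quad u_{22}\le\tfrac14.
\end{equation}
Indeed, otherwise $u_i>1/4$ for all $i\le22$, and then $u_{22}\le(15/16)^{22}<1/4$. This proves (a) for $m=0$, and the other claims are immediate in that case.

Let $m\ge1$, and assume the lemma for $m-1$. Call the inputs and outputs of the copies of $L_{m-1}$ \emph{checkpoints}. They lie in $B_1$. Each copy of $L_{m-1}$ multiplies $v$ and $y$ by a \emph{common} factor in $[0,1]$.

(a) We first claim that $\norm v\le2r$ at the end of the squaring rounds. Suppose not. Up to that point $\norm v$ is nonincreasing at checkpoints, so it exceeds $2r$ at all of them. The copies of $L_{m-1}$ do not change the ratio $\chi=y/\norm v$. After the loading round, $\chi>2r\cdot2^\ell=2$. A squaring round that starts from $(v,y)$ replaces $\chi$ by $\chi^2\norm v/r\ge\chi^2$. At the end of these rounds $\chi\ge2^\ell$, so $y>2^\ell\cdot2r=2$. This contradicts the fact that checkpoints lie in $B_1$.

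A folding round that starts with $\norm v\le2r$ sets $y$ to $0$ and multiplies $v$ by a factor between $0$ and $1-\norm v^2/(4r^2)$. Applying \eqref{eq:fold} to $u=\norm v/(2r)$ proves (a).

(b) Suppose that $\max\{\norm v,|y|\}\le\eta\le r$ at the start of a round. Then the same bound holds at every checkpoint of the round. In a loading or squaring round this is because $|y|\le2^\ell\eta^2\le\eta$. In a folding round, $\norm v$ never exceeds its initial value. If $\norm x\le r$, all checkpoints therefore have norm at most $2\norm x\le r_{m-1}$, and (b) for $m-1$ gives (b).

(c) A final segment begins with a possibly empty final segment of $L_{m-1}$. Along this part the norm is at most $r_{m-1}^{-3}\norm x$. The interrupted round has at most $2\ell-2$ doublings left, so its checkpoints have norm at most $\eta\coloneqq r^{-2}r_{m-1}^{-3}\norm x\le r$. By the argument for (b), all remaining states have norm at most $2^m\eta$. This is at most $r^{-3}\norm x$, since $m+3\ell_{m-1}\le\ell_m$.

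(d) At the origin, the loading and squaring rounds have derivative $(v,y)\mapsto(v,0)$. So do the folding rounds, because $4r^2\cdot2^{2\ell-2}=1$.
\end{proof}

\begin{proposition}[Extremal analytic systems]\label{prop:example}
Let $q\ge2$, $b=q/(q-1)$, and $Q=q^2/(q-1)$. There is an analytic system on $H$, consisting of polynomial maps of degree at most three, that is strongly $n^{1/Q}$-attractive on $B_{1/2}$ and not exponentially stable. Its solutions from $B_{1/2}$ stay in $B_1$, and
\begin{equation}\label{eq:overshoot}
\sup_{j,n}\norm{\phi_{j,n}(x)}\le\exp\bigl(-|\ln\norm x|^{1/b-o(1)}\bigr)\qquad(x\to0).
\end{equation}
\end{proposition}

\begin{proof}
For $m\ge1$ take $\ell_m=\lceil\exp(K_0b^m-2m)\rceil$, with $K_0$ so large that $\ell_m\ge10\ell_{m-1}$. Each $L_m$ is an initial segment of $L_{m+1}$, so these words define a system. Its letters are polynomials of degree at most three with uniformly bounded coefficients. By Lemma~\ref{lem:limiter}(d), $\Phi_{0,T_m}e_0=e_0$ for all $m$. The system is therefore not exponentially stable.

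For each $m$, the system consists of copies of $L_m$ separated by single letters of higher level. The case $m=0$ shows that solutions from $B_{1/2}$ stay in $B_1$. Suppose that a solution has norm at most $r_m/2$ at the end of a copy of $L_m$. It then enters every later copy with norm at most $r_m$, by (a), and it stays below $2^mr_m$ forever, by (b). Every $2T_m+1$ consecutive letters contain a complete copy. Thus (a) and (c) give
\begin{equation}\label{eq:capture}
\norm{\phi_{j,n}(x)}\le2^{m-\ell_m}\quad\text{if }\ \norm x\le\tfrac12\text{ and }n\ge2T_m+1,\quad\text{or if }\ \norm x\le r_m^5.
\end{equation}

By \eqref{eq:length} and $\ln b<1$, we have $\ln(N_i+1)\le K_0b^i-i+C$. Since $Q=b^2/(b-1)$, summation gives
\[
\ln T_{m+1}\le QK_0b^m-\tfrac12m^2+Cm.
\]
Hence $T_{m+1}=o(\ell_m^Q)$. Using \eqref{eq:capture} for $2T_m+1\le n<2T_{m+1}+1$ proves strong attraction. For \eqref{eq:overshoot}, take the largest $m$ with $\norm x\le r_m^5$. Then $|\ln\norm x|<5\ell_{m+1}$ and $\ell_m=\ell_{m+1}^{1/b-o(1)}$, and \eqref{eq:capture} applies.
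\end{proof}

This completes the proof of Theorem~\ref{thm:analytic}.

\subsection{The criterion on comparison pairs}

Consider the pairs
\begin{equation}\label{eq:pairs}
\alpha_i(r)=\exp(-|\ln r|^{q_i}),\qquad q_1\ge q_2>0.
\end{equation}
In the logarithmic coordinates of \cite{gtq}, these are $\chi_i(s)=-|s|^{q_i}$ near $s=-\infty$. Define
\[
q_*(q_2)\coloneqq\min_{q\ge q_2,\ q>1}\frac{q^2}{q-1}=
\begin{cases}4,&q_2\le2,\\ q_2^2/(q_2-1),&q_2\ge2.\end{cases}
\]

\begin{condition}[Subcritical pair]\label{cond:pair}
$q_1<q_*(q_2)$.
\end{condition}

\begin{theorem}[Analytic migration criterion]\label{thm:pairs}
The pair \eqref{eq:pairs} is admissible over $\Cl^\omega$ if Condition~\ref{cond:pair} holds. It is not admissible if $q_1>q_*(q_2)$, or if $q_1=4$ and $q_2<2$. When $q_1<4$, the function $\alpha_2$ may be replaced by any function of class $\mathcal K$.
\end{theorem}

\begin{proof}
We first prove sufficiency. Suppose that an analytic system has a certificate and is not exponentially stable. By Lemma~\ref{lem:cert}(i) it is $n^{1/q_1}$-attractive, whatever $\alpha_2$ is. Proposition~\ref{prop:order} gives
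\begin{equation}\label{eq:first}
1\le q_1\varrho(1-\varrho).
\end{equation}
In particular, $q_1\ge4$ and $0<\varrho<1$.

Now take $0<t<\varrho<\vartheta$ and a large $n$, and set $\delta=\exp(-n^t)$. By \eqref{eq:basic}, the solutions from $B_\delta$ are bounded for all time by $\exp(-n^{tq_2/q_1})$. Apply Lemma~\ref{lem:strip} on $[0,n]$ with the constant function $w=n^{tq_2/q_1}$. This gives
\[
\mu(n)\le n^t+C+Cn^{1-tq_2/(\vartheta q_1)}.
\]
Since $t<\varrho$, it follows that $\varrho\le1-tq_2/(\vartheta q_1)$. Letting $t,\vartheta\to\varrho$, we find that $q\coloneqq q_1(1-\varrho)$ satisfies $q\ge q_2$. Inequality \eqref{eq:first} reads $1\le q(1-q/q_1)$. Hence $q>1$ and $q_1\ge q^2/(q-1)\ge q_*(q_2)$, so Condition~\ref{cond:pair} fails.

For necessity, in both listed cases there is $q\ge2$ with $q>q_2$ and $Q=q^2/(q-1)\le q_1$. The system of Proposition~\ref{prop:example} is then strongly $n^{1/q_1}$-attractive, so Lemma~\ref{lem:cert}(ii) applies. By \eqref{eq:Vupper} and \eqref{eq:overshoot},
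\[
V(j,x)\le\exp\bigl(-|\ln\norm x|^{q_1/b-o(1)}\bigr).
\]
Since $q_1/b\ge Q/b=q>q_2$, we have $V(j,x)\le\alpha_2(\norm x)$ near the origin.
\end{proof}

\subsection{A worked example: scalar cubic systems}

Stretched-exponential attraction without exponential stability occurs already on the line, at a smaller exponent.

\begin{proposition}\label{prop:scalar}
There is a scalar system $x_{k+1}=a_kx_k-b_kx_k^3$ with bounded coefficients that is not exponentially stable and is $n^\gamma$-attractive for every $0<\gamma<3-2\sqrt2$.
\end{proposition}

\begin{proof}
Let $b=1+1/\sqrt2$, $\ell_0=1$, $\ell_m=2^{\lceil b^m\rceil}$ for $m\ge1$, and $r_m=3^{-\ell_m}$. Let $W_0$ be the letter $x\mapsto3x-4x^3$. For $m\ge1$, the word $W_m$ consists of the \emph{attenuation} $x\mapsto r_mx$ followed by $2\ell_m$ rounds. Each round is the letter $x\mapsto3r_m^2x-x^3$ followed by $2\ell_m/\ell_{m-1}$ copies of $W_{m-1}$. All letters preserve $[-1,1]$, and those of positive level do not increase $|x|$ there.

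We claim that $W_m'(0)=3^{\ell_m}$ and that, for $|x|\le1$, the states along $W_m$ are bounded by $3^{\ell_m}|x|$. This is clear for $m=0$. Assume it for $m-1$. Then a round has derivative $3$ at the origin. If its input satisfies $|x|\le2r_m$, its later states are bounded by
\[
|3x-x^3/r_m^2|\le\min\{3|x|,\,2r_m\}.
\]
This proves the claim for $m$. It also shows that all states of $W_m$ after the attenuation are bounded by $2r_m$.

The system $W_1W_2W_3\cdots$ is not exponentially stable, since $W_m'(0)\to\infty$. Let $T_m$ be the length of $W_m$. After at most $T_m$ initial letters, the system consists of copies of $W_m$ and letters of higher level. Each cubic letter of higher level is followed by an attenuation of level at least $m$. A solution from $[-1,1]$ therefore meets such an attenuation within $2T_m+2$ steps, and it is bounded by $2r_m$ from then on. Finally, $T_m\le7\ell_m^2T_{m-1}/\ell_{m-1}$ gives
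\[
\log_2T_{m+1}\le\Bigl(b+\frac{b^2}{b-1}\Bigr)b^m+O(m)=\bigl(3+2\sqrt2+o(1)\bigr)\log_2\ell_m.
\]
Since $(3+2\sqrt2)^{-1}=3-2\sqrt2$, the result follows.
\end{proof}

\section{The discrete-time criterion for finitely smooth systems}\label{sec:smooth}

For $c>0$ put
\begin{equation}\label{eq:wc}
w_c(n)\coloneqq n\,e^{-c\sqrt{\ln n}},\qquad
\alpha_{1,c}(e^{-\ell})\coloneqq\exp\bigl(-\ell\,e^{c\sqrt{\ln\ell}}\bigr),
\end{equation}
with $w_c=0$ on $[0,1)$. The function $w_c$ is eventually increasing.

\begin{condition}[Subcritical constant]\label{cond:c}
$c<\sqrt{8\ln p}$.
\end{condition}

\begin{theorem}[Smooth gap and migration criterion]\label{thm:smooth}
Let $p>1$ and $c>0$. If Condition~\ref{cond:c} holds, then every $w_c$-attractive system of class $\Cl^p$ is exponentially stable, and $(\alpha_{1,c},\alpha_2)$ is admissible over $\Cl^p$ for every $\alpha_2\in\mathcal K$. If it fails, there is a scalar system of class $\Cl^p$ that is strongly $w_c$-attractive, has a certificate with pair $(\alpha_{1,c},r^K)$ for every $K>0$, and is not exponentially stable.
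\end{theorem}

A composition estimate replaces the complex strip. Let $\sigma:\R\to X$ be a bounded curve. For $t=i+t'$, with $i\in\N$ and $t'\in(0,1]$, let $[\sigma]_t$ be the $t'$-H\"older seminorm of $\sigma^{(i)}$. For integer $t\le\nu$, it equals $\|\sigma^{(t)}\|_\infty$. We use the Landau--Kolmogorov inequalities
\begin{equation}\label{eq:LK}
[\sigma]_t\le C\norm\sigma_\infty^{1-t/p}[\sigma]_p^{t/p},\qquad0<t\le p.
\end{equation}
They follow by rescaling from the convexity of H\"older norms \cite[Appendix~A]{hormander}. The vector-valued case follows by applying linear functionals.

\begin{lemma}[Composition]\label{lem:tame}
For a system of class $\Cl^p$ and a curve $\sigma$ in $B_{r_*}$ with $[\sigma]_p<\infty$,
\[
[R_k\circ\sigma]_p\le C\norm\sigma_\infty^\kappa[\sigma]_p.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\norm\sigma_\infty$. By Fa\`a di Bruno's formula, $(R_k\circ\sigma)^{(\nu)}$ is a sum of terms
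\[
D^iR_k(\sigma)\bigl(\sigma^{(a_1)},\dots,\sigma^{(a_i)}\bigr),\qquad a_1+\dots+a_i=\nu,\quad a_1,\dots,a_i\ge1.
\]
We bound the $\theta$-H\"older seminorm of a term by placing the seminorm on one factor at a time and applying \eqref{eq:LK}. If it falls on a derivative of $\sigma$, the contribution is at most $C\|D^iR_k(\sigma)\|_\infty\varepsilon^{i-1}[\sigma]_p$; for $i=1$ we then use \eqref{eq:remainder}. If it falls on $D^iR_k(\sigma)$ with $i<\nu$, that factor contributes $C[\sigma]_\theta$, and the total is at most $C\varepsilon^i[\sigma]_p$. If it falls on $D^\nu R_k(\sigma)$, the total is at most $C[\sigma]_1^{\theta+\nu}\le C\varepsilon^{p-1}[\sigma]_p$. Each bound is at most $C\varepsilon^\kappa[\sigma]_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $\lambda=\ln p$ and $w=w_c$.

\emph{Sufficiency.} Suppose that a system of class $\Cl^p$ is $w$-attractive, with constants $\delta$ and $a$, and is not exponentially stable. We show that $c\ge\sqrt{8\lambda}$. For $j\in\N$ and a unit vector $v$, let $\sigma_n(s)=\phi_{j,n}(\delta v\sin s)$. Put $E(n)=\sup_{j,v}\ln[\sigma_n]_p$. Since $\sigma_n'(0)=\delta\Phi_{j,n}v$, Lemma~\ref{lem:lin} and \eqref{eq:LK} with $t=1$ give
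\begin{equation}\label{eq:interp}
0\le p\mu(n)\le E(n)-a(p-1)w(n)+C_0.
\end{equation}

We first describe one improvement step. Fix $B\ge4/(a\kappa)$. Suppose that
\begin{equation}\label{eq:Gh}
E(n)\le G+hn\qquad\text{for all }n,
\end{equation}
where $h>0$ and $G$ exceeds a large constant independent of $h$. Then $\mu(n)\le G+hn/p$ by \eqref{eq:interp}. Let $N$ be the least integer with $w(N)\ge BG$. For $n\ge N$, variation of constants reads
\[
\sigma_n=\Phi_{j+N,n-N}\,\sigma_N+\sum_{i=N}^{n-1}\Phi_{j+i+1,n-i-1}\,R_{j+i}\circ\sigma_i.
\]
By Lemma~\ref{lem:tame}, the numbers $u_n=e^{-h(n-N)/p}[\sigma_n]_p$ satisfy
\[
u_n\le e^Gu_N+Ce^G\sum_{i=N}^{n-1}e^{-a\kappa w(i)}u_i.
\]
For large $G$,
\[
Ce^G\sum_{i\ge N}e^{-a\kappa w(i)}\le Ce^{G-a\kappa BG/2}\sum_{i\ge0}e^{-a\kappa w(i)/2}\le1.
\]
The discrete Gronwall inequality thus gives $u_n\le e^{G+1}u_N$. Together with \eqref{eq:Gh} for $n\le N$, this yields
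\[
E(n)\le2G+1+hN+hn/p\qquad\text{for all }n.
\]
Moreover, \eqref{eq:interp} at $n=N$ and $\kappa\le p-1$ give $4G\le G+hN+C_0$. Hence $hN\ge2G+1$ for large $G$. We conclude that \eqref{eq:Gh} holds with $(G,h)$ replaced by $(2hN,h/p)$, and that $2hN\ge4G$.

By Lemma~\ref{lem:tame}, $[\sigma_{n+1}]_p\le C[\sigma_n]_p$. So \eqref{eq:Gh} holds for some $h_0>0$ and every large $G_0$. Iterating the step produces $h_m=h_0p^{-m}$, constants $G_m\to\infty$, and nondecreasing integers $n_m\to\infty$ with $G_{m+1}=2h_mn_m$. By the minimality of $n_{m+1}$,
\[
w(n_{m+1})\le2BG_{m+1}=4Bh_0p^{-m}n_m.
\]
With $z_m=\sqrt{\ln n_m}$, this becomes
\begin{equation}\label{eq:z}
z_{m+1}^2-z_m^2\le cz_{m+1}-\lambda m+C.
\end{equation}

Let $\Delta_m=z_{m+1}-z_m\ge0$. The left side of \eqref{eq:z} is at least $\Delta_mz_{m+1}$, so $\Delta_m\le c$ for large $m$. It also equals $2\Delta_mz_{m+1}-\Delta_m^2$. Dividing by $z_{m+1}$ gives
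\[
2\Delta_m+\frac{\lambda m}{z_{m+1}}\le c+o(1).
\]
Put $\Delta=\limsup\Delta_m$. Then $\limsup z_{m+1}/m\le\Delta$. It follows that $\Delta>0$ and
\[
c\ge2\Delta+\lambda/\Delta\ge\sqrt{8\lambda}.
\]

For the statement on pairs, let $\ell=-\ln\norm{\phi_{j,n}(x)}$ with $x$ small. Estimate \eqref{eq:basic} gives $\ell e^{c\sqrt{\ln\ell}}\ge\beta n$, so either $\ell\ge n$ or $\ell\ge\beta w(n)$. A certified system is therefore $w$-attractive.

\emph{Necessity.} Strong $w_c$-attraction persists when $c$ increases, so we construct the system for $c=\sqrt{8\lambda}$. Fix a smooth $\psi:\R\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals $1$ near $0$. For $d>0$ define the \emph{cut}
\[
S_d(x)\coloneqq e^{-(p-1)d}x\,\psi(e^dx).
\]
It has the form $e^{-pd}\Psi(e^dx)$ with $\Psi$ fixed, so the cuts obey the bounds of class $\Cl^p$ uniformly in $d$. For all $x\in\R$,
\begin{equation}\label{eq:cut}
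|S_d(x)|\le\min\{e^{-(p-1)d}|x|,\ e^{-pd}\},\qquad S_d'(0)=e^{-(p-1)d}.
\end{equation}

Let
\[
U(m)=\tfrac\lambda2m^2+m^{3/2},\qquad N_m=\bigl\lceil e^{U(m)-U(m-1)}\bigr\rceil,\qquad\eta_m=(m+1)^{-2}.
\]
Starting from $g_0=1$, define for $m\ge1$
\[
\Gamma_m=N_mg_{m-1},\qquad d_m=\frac{\Gamma_m}p\Bigl(1+\frac{\eta_m}{p-1}\Bigr),\qquad g_m=\Gamma_m-(p-1)d_m=\frac{1-\eta_m}p\,\Gamma_m.
\]
Let $W_0$ be the letter $x\mapsto ex$. Let $W_m$ consist of $N_m$ copies of $W_{m-1}$ followed by $S_{d_m}$, the cut of level $m$. These nested words define a system of class $\Cl^p$. The rounding errors in $\ln N_m$ are summable, and $\prod_{m\ge1}(1-\eta_m)>0$. Hence the length $T_m=N_mT_{m-1}+1$ of $W_m$ and the number $\Gamma_m$ satisfy
\begin{equation}\label{eq:sizes}
\ln T_m=U(m)+O(1),\qquad\ln\Gamma_m=U(m)-\lambda m+O(1).
\end{equation}
Since $W_m'(0)=e^{g_m}\to\infty$, the system is not exponentially stable.

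Each letter multiplies $|x|$ by at most its derivative at $0$. By induction, the states along $W_m$ are therefore bounded by $e^{\Sigma_m}|x|$, where $\Sigma_m=1+\Gamma_1+\dots+\Gamma_m$. For fixed $m$, the system splits into blocks, each of which is a copy of $W_m$ or a single cut of higher level. Every block has length at most $T_m$ and ends with a cut of level at least $m$. The numbers $d_m$ are eventually increasing. For large $m$, \eqref{eq:cut} thus gives
\[
|\phi_{j,n}(x)|\le e^{-\ell_m}\quad(n\ge T_m),\qquad\ell_m\coloneqq pd_m-\Sigma_m=\frac{\eta_m\Gamma_m}{p-1}-\Sigma_{m-1}.
\]
The ratio $\Gamma_m/\Gamma_{m-1}$ grows exponentially, so $\Sigma_{m-1}=o(\eta_m\Gamma_m)$. Consequently
\[
\ln\ell_m=U(m)-\lambda m-2\ln m+O(1).
\]
On the other hand,
\[
U(m+1)=U(m)+\lambda m+\tfrac32\sqrt m+O(1),\qquad c\sqrt{U(m+1)}=2\lambda m+2\sqrt m+O(1),
\]
and so
\[
\ln w(T_{m+1})=U(m)-\lambda m-\tfrac12\sqrt m+O(1).
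\]
Thus $\ell_m/w(T_{m+1})\to\infty$, which proves strong attraction.

Finally, let $c\ge\sqrt{8\lambda}$ be arbitrary. If $\ell\ge aw_c(n)$ with $a\ge1$ and $n$ large, then $\sqrt{\ln\ell}\ge\sqrt{\ln n}-c$, so $\ell e^{c\sqrt{\ln\ell}}\ge ae^{-c^2}n$. Since $a$ is arbitrary, Lemma~\ref{lem:cert}(ii) supplies the certificate.
\end{proof}

\begin{remark}[Infinite smoothness differs from analyticity]
If a system belongs to every $\Cl^p$, then $w_c$-attraction for any $c$ forces exponential stability. No stretched exponential does. To see this, keep the numbers $N_m$ above and replace $p$ by $m+1$ in the cut of level $m$ and in the formulas for $d_m$ and $g_m$. The system then lies in every $\Cl^p$. The same estimates give $\ln\ell_m=U(m)-O(m\ln m)\sim\ln T_{m+1}$. So the system is $n^\gamma$-attractive for every $\gamma<1$, and it is not exponentially stable.
\end{remark}

\section{The continuous-time criterion}\label{sec:continuous}

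Consider $\dot x=F(t,x)$ with $F(t,0)=0$, where $F$ and its $x$-derivatives are piecewise continuous in $t$. The equation is of class $\Cl^p$ or $\Cl^\omega$ if the maps $F(t,\cdot)$ obey the bounds of Definition~\ref{def:classes} uniformly in $t$. The other definitions and Lemma~\ref{lem:cert} carry over with real times.

\begin{theorem}[Differential equations]\label{thm:continuous}
{\rm(i)} The sufficient conditions of Theorems~\ref{thm:analytic}, \ref{thm:pairs}, and~\ref{thm:smooth} remain sufficient for differential equations of the same class.

{\rm(ii)} On infinite-dimensional Hilbert space there is an analytic equation, cubic in the state, that is strongly $t^{1/4}$-attractive and not exponentially stable.

{\rm(iii)} For $p>1$ and $c>\sqrt{8\ln p}$, there is a planar equation of class $\Cl^p$ that is strongly $w_c$-attractive and not exponentially stable.
\end{theorem}

\begin{proof}
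(i) The solution maps over $[k,k+1]$ form a system of the same class on a smaller ball. Over at most one unit of time, the norm of a small solution grows by a bounded factor. So exponential stability of the sampled system implies that of the equation.

(ii) Let $(f_k)$ be the system of Proposition~\ref{prop:example} with $q=2$. Let $M\ge2$ be a common Lipschitz constant of the $f_k$ on $B_2$, and put $\Lambda=3\ln M$. Take a smooth function $\zeta$ supported in $(0,1)$ with integral one. On $\ell^2(\N;H)$, with coordinate injections $\iota_k$, consider
\[
\dot z=-\Lambda z+\zeta(t-k)\,e^{\Lambda(k+1-t)}\,\iota_{k+1}f_k\bigl(e^{\Lambda(t-k)}z_k\bigr),\qquad t\in[k,k+1].
\]
Let $\norm{z(j)}\le\varepsilon\le1$ at an integer time $j$, and put $u_n=z_{j+n}(j+n)$. Integration gives
\[
u_{n+1}=f_{j+n}(u_n)+M^{-3(n+1)}z_{j+n+1}(j).
\]
The initial state $z(j)=\iota_jx$ gives $u_n=\phi_{j,n}(x)$, so the equation is not exponentially stable.

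If $\norm{u_i}\le1/2$, the exact solution from $u_i$ stays in $B_1$. Induction on $k$ then gives
\[
\norm{u_{i+k}-\phi_{j+i,k}(u_i)}\le\varepsilon\sum_{l=1}^kM^{k-l-3(i+l)}\le\varepsilon M^{-i},\qquad k\le2i.
\]
Taking $i=\lfloor n/2\rfloor$, we obtain for every $a>0$ and $n\ge2$
\begin{equation}\label{eq:restart}
\norm{u_{\lfloor n/2\rfloor}}\le\tfrac12\quad\Longrightarrow\quad\norm{u_n}\le C_ae^{-a(n/2)^{1/4}}+M^{-\lfloor n/2\rfloor}.
\end{equation}
For $a=1$, the last bound is at most $1/2$ beyond some index $n_0\ge2$. Choose $\varepsilon$ so small that $\norm{u_n}\le1/2$ for $n\le n_0$. By induction, the premise of \eqref{eq:restart} then holds for all $n$. Strong attraction now follows from
\[
\norm{z(j+n)}\le e^{-\Lambda n}+\sum_{i=0}^ne^{-\Lambda(n-i)}\norm{u_i}.
\]
Noninteger initial and final times cost only a bounded factor.

(iii) Choose $p'>p$ with $c=\sqrt{8\ln p'}$. Take the scalar system of Theorem~\ref{thm:smooth} for the exponent $p'$, with its numbers $N_m,d_m,T_m,\ell_m$. Give the plane of points $z=(x,y)$ the maximum norm. Replace each letter $x\mapsto ex$ by one unit of time of $\dot z=z$. For a cut with parameter $d$, put
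\[
\tau=\frac{(p'-p)d}{2p+1},\qquad D=(p'-1)d-2\tau,\qquad\text{so that}\quad D-\tau=(p-1)(d+2\tau).
\]
Replace the cut by the following \emph{passage}, where $\Lambda>1$ is chosen below:
\[
\begin{array}{lll}
\dot x=-x,&\dot y=-\Lambda y&\text{for time }\tau,\\
\dot x=0,&\dot y=x&\text{for time }1,\\
\dot x=-(D/\tau)x,&\dot y=-y&\text{for time }\tau,\\
\dot x=-e^{\tau-D}y\bigl(1-\psi(e^{d+2\tau}y)\bigr),\quad&\dot y=0&\text{for time }1,\\
\dot x=-x,&\dot y=-\Lambda y\quad&\text{for time }\tau.
\end{array}
\]
The ratio $D/\tau>1$ does not depend on $d$, and the only nonlinear term is a cut for the exponent $p$. The equation is therefore of class $\Cl^p$. The logarithm of the norm always grows at rate at most one. Any part of a passage of duration $t$ multiplies the norm by at most $4e^{2-t}$.

Put $\eta=e^{-(\Lambda-1)\tau}y$, $u=x+\eta$, and $\psi_0=\psi(e^du)$. Solving the five phases shows that a complete passage maps $(x,y)$ to
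\[
\Bigl(e^{-(p'-1)d}\bigl(\psi_0x-(1-\psi_0)\eta\bigr),\ e^{-(\Lambda+2)\tau}u\Bigr).
\]
Here $\psi_0x-(1-\psi_0)\eta=\psi_0u-\eta$ and $|\psi_0u|\le e^{-d}/2$. Let $R=4e^{2+N_1}$. Since $\inf d_m>0$, we can choose $\Lambda$ with $2Re^{-(\Lambda-1)\tau}\le e^{-p'd}$ for all $d=d_m$. For $\norm z\le R$, the output of a passage then has norm at most
\[
\min\{e^{-(p'-1)d}\norm z,\ e^{-p'd}\},
\]
as in \eqref{eq:cut}. At most $N_1$ expanding letters occur in a row. Hence a solution from the unit ball enters every complete passage with norm at most $R$. Near the origin a passage multiplies $x$ by exactly $e^{-(p'-1)d}$, so the equation is not exponentially stable.

The duration $\widetilde T_m$ of $W_m$ satisfies $\widetilde T_m=N_m\widetilde T_{m-1}+O(d_m)$. By \eqref{eq:sizes}, $\sum d_m/T_m<\infty$, so $\widetilde T_m\le CT_m$. Let $m$ be large, and follow a solution from the unit ball over an interval of length $t\ge4\widetilde T_m$. If the interval contains a complete passage of level at least $m$, the scalar argument bounds the final state by $Ce^{-\ell_m}$. Otherwise the interval consists of parts of at most two passages and a stretch of length at most $\widetilde T_m$. The final state is then at most $Ce^{2\widetilde T_m-t}\le Ce^{-t/2}$. Since $\ell_m/w_c(4\widetilde T_{m+1})\to\infty$, strong attraction follows.
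\end{proof}

By Lemma~\ref{lem:cert}(ii), the equations in (ii) and (iii) have certificates with lower bounds $\exp(-|\ln r|^4)$ and $\alpha_{1,c}$ respectively, and with any power as the upper bound.

\section{Conclusions}\label{sec:conclusion}

Uniform smoothness alone makes the local migration criterion valid far beyond the conditions needed for arbitrary curves. Over Banach spaces, the critical rate of attraction is $\exp(-n^{1/4})$ for analytic systems and $\exp(-n\,e^{-\sqrt{8\ln p\,\ln n}})$ for systems of class $\Cl^p$. In discrete time both critical rates are attained without exponential stability. All our examples are time-varying or infinite-dimensional, and we claim no sharpness for autonomous systems in finite dimensions.

Three questions remain open. In a fixed finite dimension, we have shown only that the critical exponent for time-varying analytic maps lies in $[3-2\sqrt2,\,1/4]$. Theorem~\ref{thm:pairs} does not decide the pairs on the curve $q_1=q_2^2/(q_2-1)$ with $q_2\ge2$. Theorem~\ref{thm:continuous} does not decide the value $c=\sqrt{8\ln p}$ for planar differential equations.

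\end{document}
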